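# Sharp Dependence on Lipschitz Complexity in Generalization Bounds for Kolmogorov-Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based generalization bounds for Kolmogorov-Arnold Networks (KANs) grow linearly with the product $\Pi$ of the layers' Lipschitz constants. We determine the correct dependence on $\Pi$ when each layer has bounded $(2,2,1)$ norm. If the basis functions are bounded and have $s$ bounded derivatives, $\Pi$ can be replaced by $\Pi^{1/(2s)}$. This is a square root for Lipschitz bases and a sixth root for cubic B-splines. If the basis is analytic, $\Pi$ can be replaced by $\exp(O(\sqrt{\log \Pi}))$. Both bounds keep the rate $n^{-1/2}$ up to logarithms, involve the hidden widths only through logarithms, and hold for every distribution. We prove matching lower bounds for B-spline and Fourier bases. In particular, wide Fourier KANs of depth $L$, with a fixed norm budget and input dimension, have uniform-convergence sample complexity $e^{\Theta(\sqrt L)}$.

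## 1 Introduction

A KAN [Liu et al., 2025] applies a family $\Sigma$ of univariate functions to every coordinate and then mixes the results linearly. Li et al. [2025, Theorem 4.5] bound the generalization error of a depth-$L$ KAN on an input sample $X$ of size $n$ by $\tilde O(\|X\|_2R_{\mathcal W}/n)$ plus a confidence term. Here

$$R_{\mathcal W}=\Big(\prod_{l=1}^L\|\Sigma\|_{\rm Lip}\|W_l\|_\sigma\Big)\Big(\sum_{l=1}^L\|W_l\|_{2,2,1}^{2/3}\Big)^{3/2}$$

is their *Lipschitz complexity*. For a deep network the first factor dominates, since it is typically exponential in $L$. Counting parameters reduces this factor to a logarithm, but costs a polynomial in the width.

In this paper we show that most of this factor can be removed without paying polynomially for width. The $(2,2,1)$ norm allows only a few neurons in each layer to vary much. Every other neuron sees a short piece of the basis, where the basis is close to a polynomial. The features of a layer therefore lie near a low-dimensional space. We show that this dimension stays small at all depths, and that the space has a short description.

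**Contributions.**

- **Finite smoothness:** For bases of order $s$, the product enters the bound with exponent $1/(2s)$ instead of $1$ (Theorem 4.4(i)).
- **Analytic bases:** The product enters subpolynomially. A $(2,2,1)$ constraint alone then gives a bound that is subexponential in depth (Theorem 4.4(ii)).
- **Optimality:** B-splines of degree $s$ require the exponent $1/(2s)$, and the basis $\{\sin,\cos\}$ requires $e^{\Omega(\sqrt L)}$ samples (Theorem 5.1).

## 2 Related Works

### 2.1 Generalization of Deep Models

The spectrally normalized bound of Bartlett et al. [2017] is linear in the product of spectral norms. The size-independent bounds of Golowich et al. [2018] also contain a product of layer norms. Shamir [2026] obtains a dimension-free sample complexity under Frobenius constraints, which is quartic in the spectral product. Linear predictors show that the product is needed when the input dimension is unrestricted. For a bounded loss, they do not settle the question when the input dimension is much smaller than the product, which is our setting.

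Wei and Ma [2019] replace the product by data-dependent Jacobian norms. Suzuki et al. [2020] derive bounds from an assumed decay of feature spectra, whereas we deduce low dimensionality from the norm constraint. Wang, Wang and Ziyin [2026] study width-independent compression of analytic networks. Hashimoto et al. [2024] bound complexity through the norms of composition operators. Our analytic argument uses the singular values of such operators.

### 2.2 Kolmogorov-Arnold Networks

The closest results are those of Li et al. [2025] and Zhang and Zhou [2024]. The latter authors constrain the entrywise $\ell_1$ norm of the coefficients. Both bounds are logarithmic in width and linear in a product of layer Lipschitz constants, and neither benefits from higher smoothness of the basis. Wang, Zhou, Liznerski and Kloft [2026] give algorithm-dependent bounds for two-layer KANs.

## 3 Notations and Preliminaries

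The sample $(x_i,y_i)_{i\le n}$ is i.i.d. We write $R$ and $\hat R$ for the expected and empirical risks under a loss $\mathcal L$. A real function on the sample is identified with a vector in $\mathbb R^n$. Such vectors are multiplied pointwise, and $\|\cdot\|_\infty$ and $\operatorname{dist}$ refer to the maximum norm.

**KANs.** Let $\Sigma=\{\sigma_1,\dots,\sigma_G\}$ and $\Sigma(h)=(\sigma_k(h_j))_{j,k}$. We view each weight tensor $W_l$ as a $d_l\times d_{l-1}G$ matrix with rows $W_{l,j}$. The network is

$$F_{\mathcal W}=\Psi_L\circ\dots\circ\Psi_1,\qquad \Psi_l(h)=W_l\Sigma(h).$$

Put $\tilde d=\max_l d_l$.

**Norms.** The spectral norm is $\|\cdot\|_\sigma$, and $\|\Sigma\|_{\rm Lip}^2=\sum_k\|\sigma_k\|_{\rm Lip}^2$. We write $\|W_l\|_{2,2,1}=\sum_j\|W_{l,j}\|_2$. This is the quantity penalized by the $L_{1.5}$ regularizer of Li et al. [2025].

## 4 Generalization Analysis

### 4.1 Reformulation of the Hypothesis Class

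**Definition 4.1 (Amplification).** With the empty composition read as the identity, let

$$P(\mathcal W)=\max_{1\le l\le L}\|\Psi_L\circ\dots\circ\Psi_{l+1}\|_{\rm Lip},\qquad \Pi(\mathcal W)=\prod_{l=1}^L\max\{1,\|\Sigma\|_{\rm Lip}\|W_l\|_\sigma\}.$$

For a fixed architecture, $\mathcal H(a,P)$ is the class of KANs with $\max_l\|W_l\|_{2,2,1}\le a$ and $P(\mathcal W)\le P$.

Clearly $1\le P(\mathcal W)\le\Pi(\mathcal W)$. When every $\|\Sigma\|_{\rm Lip}\|W_l\|_\sigma$ is at least one, $\Pi(\mathcal W)$ is exactly the first factor of $R_{\mathcal W}$. Our upper bounds use $P$, and our lower bounds hold even in terms of $\Pi$.

Set $\bar a=a+1$, $w_{l,j}=\|W_{l,j}\|_2+1/\tilde d$ and $\theta_{l,j}=W_{l,j}/w_{l,j}$. Then $\|\theta_{l,j}\|_2\le1$ and $\sum_jw_{l,j}\le\bar a$. We order the neurons of each hidden layer by decreasing $w_{l,j}$, so that

$$w_{l,j}\le \bar a/j,\qquad \sum_{j>N}w_{l,j}^2\le \bar a^2/N. \tag{1}$$

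**Definition 4.2 (Trajectory).** An $\eta$-trajectory of a network is a sequence of maps $\hat h_l$ from the sample to $\mathbb R^{d_l}$, starting from $\hat h_0(x)=x$, such that

$$\|\hat h_{l,j}-w_{l,j}g_{l,j}\|_\infty\le\eta\, w_{l,j},\qquad\text{where } z_l=\Sigma(\hat h_l),\quad g_{l,j}=\langle\theta_{l,j},z_{l-1}\rangle .$$

It is a forward pass with a small error at each neuron. It may stop before layer $L$.

### 4.2 Assumptions

**Assumption 1 (Basis of order $s$).** Let $s\in\{1,2,\dots\}\cup\{\infty\}$ and $\Lambda\ge1$. Each $\sigma_k$ maps $\mathbb R$ into $[-1,1]$. For every integer $1\le q\le s$, the derivative $\sigma_k^{(q-1)}$ exists and is $q!\Lambda^q$-Lipschitz.

Any finite bound on $|\sigma_k|$ can be moved into the weights, so order $1$ means bounded and Lipschitz. Boundedness is also used in the proof of Li et al. [2025, Appendix E.3]. B-splines of degree $s$ with simple knots have order $s$. Fourier bases, Gaussian radial bases and Chebyshev polynomials of $\tanh$ have order $\infty$. A tanh or sigmoid Lip layer preserves the order, so the corresponding LipKANs are covered.

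**Assumption 2 (Loss).** The loss takes values in $[0,1]$ and is $\rho$-Lipschitz in its first argument for the Euclidean norm.

### 4.3 Generalization Bounds for KANs

We first control trajectories, then cover the class, and finally bound the generalization error. The proofs are in Appendix B. Put

$$\lambda=\Lambda\sqrt G\,\bar a,\qquad B=4G\Lambda\bar a+2\sqrt{d_0G}.$$

**Lemma 4.1.** Under Assumption 1, every $\eta$-trajectory of $F\in\mathcal H(a,P)$ with $\eta\le1$ has the following properties.

(i) $\|\hat h_L(x_i)-F(x_i)\|_2\le\bar aLP\eta$ for all $i$.

(ii) The values of $z_l$ have Euclidean diameter at most $B$.

(iii) For $l<L$ and every integer $p\ge0$, the sample splits into at most $K_0^p$ groups, on each of which $z_l$ has diameter at most $2^{-p}B+4\lambda\eta$. Here $K_0$ depends only on $\lambda,d_0,G$.

For analytic bases, part (iii) leads to very accurate linear approximation.

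**Lemma 4.2.** Let $s=\infty$. There is $c_1=c_1(a,\Lambda,G,d_0)$ such that the following holds for every integer $t\ge c_1$, with $\eta=e^{-t^2}$. In each hidden layer $l$ of an $\eta$-trajectory, all the functions $\sigma_k(\hat h_{l,j})/w_{l,j}$ lie within $e^{c_1t}\eta$ of one subspace of dimension at most $e^{c_1t}$.

Let $\mathcal N(\epsilon)$ be the covering number of $\mathcal H(a,P)$ in the metric $\max_i\|F(x_i)-F'(x_i)\|_2$, with arbitrary centers.

**Theorem 4.3 (Full-Network Covering Bounds).** Suppose Assumption 1 holds and $0<\epsilon\le1$.

(i) If $s<\infty$, there is $\kappa$ depending only on $s$ such that

$$\log\mathcal N(\epsilon)\le L\,A_\epsilon^{\kappa}\,(LP/\epsilon)^{1/s},\qquad A_\epsilon=2\bar a\Lambda Gd_0d_L\log(en\tilde dLP/\epsilon).$$

(ii) If $s=\infty$, there is $c$ depending only on $a,\Lambda,G,d_0,d_L$ such that

$$\log\mathcal N(\epsilon)\le L\log(e\tilde d)\,\exp\big(c\sqrt{\log(eLP/\epsilon)}\big).$$

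**Theorem 4.4 (Generalization Bounds for KANs).** Suppose Assumptions 1 and 2 hold, and put $Q=(1+\rho)LP$. For every distribution, with probability at least $1-\delta$, every $F\in\mathcal H(a,P)$ satisfies

$$R(F)-\hat R(F)\le \mathcal C\sqrt{\frac Ln}+3\sqrt{\frac{\log(2/\delta)}{2n}},$$

with $\mathcal C$ as follows.

(i) If $s<\infty$, then for some $\kappa$ depending only on $s$,

$$\mathcal C=\big(2\bar a\Lambda Gd_0d_L\log(en\tilde dQ)\big)^{\kappa}\;Q^{1/(2s)}.$$

(ii) If $s=\infty$, then for some $c$ depending only on $a,\Lambda,G,d_0,d_L$,

$$\mathcal C=\sqrt{\log(e\tilde d)}\;\exp\big(c\sqrt{\log(eQ)}\big).$$

**Remark on the Bounds.** For their default cubic splines, Li et al. [2025] estimate $\|\Sigma\|_{\rm Lip}\le10\sqrt2$. Part (i) turns the resulting factor of about $14.1^L$ into about $1.56^L$, and also takes the sixth root of $\prod_l\|W_l\|_\sigma$. Since $P(\mathcal W)\le\lambda^L$ always holds, part (ii) gives a complexity term $e^{O(\sqrt L)}\sqrt{\log(e\tilde d)/n}$ without any spectral constraint. A union bound over powers of two allows $a$ and $P$ to be chosen after training.

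**Remark on Unbounded Bases.** The proofs remain valid when each layer has its own fixed family. Suppose now that $\Sigma$ is only Lipschitz, with $\Sigma(0)=0$, and that $\|x\|_2\le\tau_0$, $\|W_l\|_\sigma\le c_l$ and $\|W_l\|_{2,2,1}\le ac_l$. Put $\tau_l=\tau_{l-1}c_l\|\Sigma\|_{\rm Lip}$. In layer $l$, use the weights $W_l/c_l$ and the family $\Sigma(\tau_{l-1}\,\cdot)/(\tau_{l-1}\|\Sigma\|_{\rm Lip})$.

The new network computes $F/\tau_L$ with $1$-Lipschitz layers. Its features lie in $[-1,1]$, so clipping the families does not change it. Part (i) then applies with $s=\Lambda=1$ and $Q=(1+\rho\tau_L)L$. The product again appears under a square root.

## 5 Matching Lower Bounds

A class of scalar networks *shatters* a finite set if, for every sign function $f$ on the set, some member $F$ satisfies $fF\ge1$ there.

**Theorem 5.1 (Lower Bounds for KANs).**

(i) Suppose that, on $[-1,1]$, the span of $\Sigma$ contains $1$, $t$ and $(t-t_0)_+^s$ for some $t_0\in(-1,1)$. This holds for degree-$s$ B-splines on a grid covering $[-1,1]$ with a knot at $t_0$. For every $\gamma>0$ there is a constant $a$ with the following property. For every $m\ge1$ there is an architecture with $d_0=m$, $d_L=1$ and $L+\log\tilde d=O(m)$, in which the networks satisfying

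$$\max_l\|W_l\|_{2,2,1}\le a,\qquad \Pi(\mathcal W)=O(2^{(s+\gamma)m})$$

shatter $2^m$ points. The constants depend only on $\Sigma,s,\gamma$.

(ii) Let $\Sigma=\{\sin,\cos\}$, $d_0=d_L=1$, $L\ge25$ and $m=\lfloor\sqrt L/5\rfloor$. The networks of hidden width $2^{m+1}$ with $\max_l\|W_l\|_{2,2,1}\le7$ shatter $2^m$ points.

In both cases, for the ramp loss $\min\{1,(1-yF)_+\}$, some distribution satisfies

$$\mathbb E\sup_F\big(R(F)-\hat R(F)\big)\ge\tfrac14\min\{1,\sqrt{2^m/n}\}. \tag{2}$$

**Remark on Optimality.** Take $n=2^m$ in part (i). If $\beta<1/(2s)$ and $\gamma$ is small, then $\Pi^\beta/\sqrt n$ decays exponentially in $m$, while the right side of (2) equals $1/4$. So no bound $\mathrm{poly}(d_0,L,\log(n\tilde d))\,\Pi^\beta/\sqrt n$ can hold, whatever its dependence on $a$.

Part (ii) and Theorem 4.4(ii) determine the sample complexity of Fourier KANs with $a=7$ and $d_0=d_L=1$. For any common hidden width with $\sqrt L\le\log\tilde d\le e^{\sqrt L}$, the number of samples needed to bring the left side of (2) below $1/5$ for all distributions is $e^{\Theta(\sqrt L)}$.

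## 6 Conclusion

Under a $(2,2,1)$ constraint, the smoothness of the basis determines how the Lipschitz product affects generalization. The dependence is $\Pi^{1/(2s)}$ at order $s$ and $\exp(\Theta(\sqrt{\log\Pi}))$ for analytic bases. Standard KAN bases attain both rates.

# Supplementary Material

## A Auxiliary Lemmas

The first lemma combines the Rademacher bound [Mohri et al., 2018, Theorem 3.3] with the entropy integral [Dudley, 1967].

**Lemma A.1.** Let $\mathcal F$ be a class of $[0,1]$-valued functions whose maximum-norm $\epsilon$-covering number on every sample of size $n$ is at most $N(\epsilon)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$\mathbb Ef-\hat{\mathbb E}f\le \frac{c_0}{\sqrt n}\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon+3\sqrt{\frac{\log(2/\delta)}{2n}},$$

where $c_0$ is an absolute constant.

The second is an importance-sampling form of Maurey's method. Related sampling arguments for networks appear in Daniely and Granot [2019] and Shamir [2026].

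**Lemma A.2.** Let $s\ge1$ and $d\le\tilde d$, and let $f_1,\dots,f_d\in\mathbb R^n$ satisfy $\|f_j\|_\infty\le j^{-s}$. Fix at most $\tilde d$ vectors $v\in\mathbb R^d$ with $\|v\|_2\le1$, and put $\tau=\sqrt{\log(4n\tilde d)}$. For every $T>0$ there is a set $I$ with $|I|\le2T\log(e\tilde d)$ such that each of these vectors satisfies

$$\operatorname{dist}\Big(\sum_jv_jf_j,\ \operatorname{span}\{f_j:j\in I\}\Big)\le\tau T^{-s}.$$

*Proof.* Put $j$ in $I$ independently with probability $\pi_j=\min\{1,T/j\}$. By Markov's inequality, the size bound holds with probability at least $1/2$.

The sum $\sum_{j\in I}v_jf_j/\pi_j$ has mean $\sum_jv_jf_j$. Its terms with $j\le T$ are deterministic. For $j>T$, the value of the $j$-th term at a sample point ranges over an interval of length at most $|v_j|T^{-s}$. By Hoeffding's inequality, the deviation at that point exceeds $\tau T^{-s}$ with probability at most $2e^{-2\tau^2}$. The union over points and vectors has probability at most $1/8$. ∎

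The third rests on the compactness of composition with holomorphic contractions, an idea used by Ruelle [1976]. Call a map *admissible* if it is holomorphic near the closed unit polydisc and real at real points. Suprema below are over that polydisc.

**Lemma A.3.** Let $\Phi_1,\dots,\Phi_t$ be admissible maps, with $\Phi_i$ taking $n_{i-1}$ variables to $n_i$ variables and $\sum_j\sup|\Phi_{i,j}|^2\le1/4$. Let $Z=\{\zeta\in\mathbb R^{n_0}:\|\zeta\|_2\le1/2\}$. There is a space $U$ of real functions on $Z$, with $\dim U\le3te^{2t}$, such that for every admissible scalar $\varphi$ with $\sup|\varphi|\le1$, the function $\varphi\circ\Phi_t\circ\dots\circ\Phi_1$ is uniformly within $e^{-t^2}$ of $U$.

*Proof.* Let $E(\zeta)=(\zeta^\alpha)_\alpha$ list all monomials. For real $\zeta$ with $\|\zeta\|_2\le1/2$,

$$\|E(\zeta)\|_2^2=\prod_j(1-\zeta_j^2)^{-1}\le4/3.$$

Let $K_i$ be the infinite real matrix whose row $\alpha$ holds the Taylor coefficients of $\Phi_i^\alpha$. Then $E(\Phi_i(\zeta))=K_iE(\zeta)$. Put $\omega_j=\sup|\Phi_{i,j}|$. By Parseval's identity on the torus, row $\alpha$ has norm at most $\omega^\alpha$. Hence the Hilbert-Schmidt norm satisfies $\|K_i\|_{\rm HS}^2\le\|E(\omega)\|_2^2\le4/3$.

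Take $J=\lceil2e^{2t}\rceil$. Truncating the singular value decomposition gives $K_i'$ of rank at most $J$ with $\|K_i-K_i'\|_\sigma\le\sqrt{4/(3J)}$. By telescoping,

$$K'=K_t\cdots K_1-(K_t-K_t')\cdots(K_1-K_1')$$

has rank at most $tJ$. Let $U=\{\langle v,K'E(\cdot)\rangle:v\in\ell_2\}$.

By Parseval's identity again, $\varphi=\langle v,E(\cdot)\rangle$ with $\|v\|_2\le1$. The approximation error is therefore at most $(4/(3J))^{t/2}\sqrt{4/3}\le e^{-t^2}$. ∎

## B Proof of Main Results

### B.1 Proof of Lemma 4.1

(i) Let $T_l=\Psi_L\circ\dots\circ\Psi_{l+1}$. Then

$$\hat h_L-F=\sum_{l=1}^L\big[T_l(\hat h_l)-T_l(\Psi_l(\hat h_{l-1}))\big],$$

and each term has norm at most $P\bar a\eta$.

(ii) The claim holds for $l=0$, since $z_0\in[-1,1]^{d_0G}$. Also $|\sigma_k(t)-\sigma_k(t')|^2\le2\Lambda|t-t'|$. By induction,

$$\|z_l(x)-z_l(x')\|_2^2\le2G\Lambda\sum_jw_{l,j}(B+2\eta)\le4G\Lambda\bar aB\le B^2 .$$

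(iii) We use the squeezing argument from the theory of attractors [Ladyzhenskaya, 1991]. Let $N=\lceil8\lambda^2\rceil$ and $K_0=\max\{2^{d_0G},N^N\}$. The case $p=0$ follows from (ii), and the case $l=0$ follows by subdividing the cube.

Otherwise, take a group for $(l-1,p-1)$, with diameter bound $r$. On this group each $g_{l,j}$ ranges over an interval of length at most $r$. Cut each of the first $N$ intervals into $N$ equal parts. This produces at most $N^N$ subgroups. By (1), on each subgroup $W_lz_{l-1}$ has squared diameter at most $\bar a^2r^2(N^{-2}+N^{-1})$.

The map $\Sigma$ is $\Lambda\sqrt G$-Lipschitz. So on each subgroup $z_l$ has diameter at most $\lambda r\sqrt{2/N}+2\lambda\eta\le r/2+2\lambda\eta$. This completes the induction. ∎

### B.2 Proof of Lemma 4.2

By Assumption 1, the Taylor series of $\sigma_k$ at a real point $b$ extends $\sigma_k$ holomorphically to the disc of radius $1/\Lambda$, and

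$$|\sigma_k(b+\xi)-\sigma_k(b)|\le2\Lambda|\xi|\qquad(\xi\in\mathbb C,\ |\xi|\le1/(2\Lambda)). \tag{3}$$

Put $\mu=4\lambda\sqrt{d_0G}$, $r_i=\mu^{i-l-1}$ and $l_0=\max\{0,l-t-2\}$. For large $t$, Lemma 4.1(iii) splits the sample into $e^{O(t)}$ groups on which $z_{l_0}$ has diameter at most $\mu^{-t-3}$.

Let $\tilde h_i$ and $\tilde z_i=\Sigma(\tilde h_i)$ denote the exact forward pass started from $\tilde z_{l_0}=z_{l_0}$. Fix a group and a point $x^*$ in it. For $l-t-1\le i\le l-1$, define coordinates $\zeta_i$ by

$$\tilde h_{i,j}=\tilde h_{i,j}(x^*)+r_i\sqrt{w_{i,j}}\,\zeta_{i,j}\quad(i\ge1),\qquad z_0=z_0(x^*)+\frac{r_i\zeta_i}{\sqrt{d_0G}}\quad(i\le0).$$

The negative indices pad the chain when $l$ is small.

For $i\ge0$, the vector $\tilde z_i$ is an admissible function of $\zeta_i$, and on the unit polydisc

$$\|\tilde z_i-\tilde z_i(x^*)\|_2\le2\Lambda\sqrt{G\bar a}\,r_i. \tag{4}$$

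For $i=0$ this is immediate. For $i\ge1$ it follows from (3), because $r_i\sqrt{w_{i,j}}\le1/(4\Lambda)$.

Hence, for $i\ge0$, the $j$-th coordinate of the map $\zeta_i\mapsto\zeta_{i+1}$ is bounded by $2\Lambda\sqrt{G\bar aw_{i+1,j}}/\mu$. The squares of these bounds sum to at most $4\lambda^2/\mu^2\le1/4$. For $i<0$ the map is $\zeta\mapsto\zeta/\mu$, and the corresponding sum is $d_0G/\mu^2\le1/4$. On the group, the starting coordinate satisfies

$$\|\zeta_{l-t-1}\|_2\le\max\{\sqrt{\bar a},\sqrt{d_0G}\}/\mu\le1/2.$$

By (4), $\tilde h_{l,j}$ moves by at most $w_{l,j}/(2\mu)\le1/(8\Lambda)$ as $\zeta_{l-1}$ ranges over the polydisc. By (3), each function

$$\big[\sigma_k(\tilde h_{l,j})-\sigma_k(\tilde h_{l,j}(x^*))\big]/w_{l,j}$$

is thus admissible in $\zeta_{l-1}$ and bounded by $1$.

Apply Lemma A.3 on each group, add the constants, and take the direct sum over groups. The resulting space has dimension $e^{O(t)}$, and every $\sigma_k(\tilde h_{l,j})/w_{l,j}$ is within $\eta$ of it.

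Finally, at each sample point, $\|z_i-\tilde z_i\|_2\le\lambda\|z_{i-1}-\tilde z_{i-1}\|_2+\lambda\eta$. Iterating at most $t+1$ times gives

$$\|\sigma_k(\hat h_{l,j})-\sigma_k(\tilde h_{l,j})\|_\infty/w_{l,j}\le\Lambda(t+2)\lambda^{t+1}\eta=e^{O(t)}\eta .\qquad∎$$

### B.3 Proof of Theorem 4.3

As in Bartlett et al. [2017], we proceed layer by layer. The objects we count are subspaces of $\mathbb R^n$. Put $\eta_0=\epsilon/(\bar aLP)$. For each network we construct an $\eta$-trajectory with $\eta\le\eta_0$. By Lemma 4.1(i), it suffices to count the possible values of $\hat h_L$.

**Grids.** Given $\eta$, fix for every subspace $V\subset\mathbb R^n$ an $\eta/(2\tilde d)$-net $\mathcal G(V)\subset V$ of the maximum-norm ball of radius $\Gamma=\bar a(\sqrt{\tilde dG}+B)$ in $V$. By the volume bound we may take

$$\log|\mathcal G(V)|\le\dim V\cdot\log(1+4\tilde d\Gamma/\eta). \tag{5}$$

Since $\|g_{l,j}\|_\infty\le\sqrt{\tilde dG}$ and $1/\tilde d\le w_{l,j}\le\bar a$, for $\eta/2\le r\le B$ we have

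$$\operatorname{dist}(g_{l,j},V)\le r\ \Longrightarrow\ \operatorname{dist}(w_{l,j}g_{l,j},\mathcal G(V))\le2rw_{l,j}. \tag{6}$$

#### Part (i)

We split each neuron into a Taylor polynomial and a sampled remainder. A similar split underlies the shallow-network bounds of Siegel and Xu [2024]. The polynomial part is truncated in the manner of Smolyak [1963]. The accuracy schedule below prevents the dimensions from growing with depth. In this part, implied constants depend only on $s$.

**Step 1: the schedule.** Define $\beta_0=0$ and $\beta_{i+1}=s\beta_i+s^2+2$, and set

$$\phi(u)=\max_{i\in\{0,\dots,2s\}}\Big(\frac{iu}2-\beta_i\Big),\qquad \nu(u)=\min\{u-1,\,2\beta_{2s+1}\}.$$

For $u\ge0$, the function $\phi$ is nonnegative, nondecreasing and $s$-Lipschitz, with $su-\beta_{2s}\le\phi(u)\le su$. If $\phi(u)>0$, then $\phi(u)\le su-s^2-2$.

Suppose that $\phi(u)>0$, that $1\le q\le s$, and that $u_1,\dots,u_q$ are positive integers with sum at least $u$. We claim that

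$$\sum_{b=1}^q\phi(u_b-1)+\frac{\nu(u)}2\ge\phi(u)+1. \tag{7}$$

Let $i\ge1$ attain the maximum defining $\phi(u)$. For $i'\in\{i-1,i\}$, the sum in (7) is at least

$$i'u/2-s^2-s\beta_{i'}=i'u/2-\beta_{i'+1}+2.$$

Take $i'=i-1$ if $\nu(u)=u-1$, and $i'=i$ otherwise. In both cases (7) follows.

For an integer $M\ge2$, put $\delta_u=M^{-\phi(u)}$. Let $m$ be the least positive integer with $2B\delta_m\le\eta_0$, and take $\eta=2B\delta_m$. Minimality gives

$$\eta\ge\eta_0M^{-s},\qquad M^m\le M^{1+\beta_{2s}/s}(2B/\eta_0)^{1/s}. \tag{8}$$

In particular, $m\le1+\beta_{2s}+\log_2(2B/\eta_0)$ for every $M$. Let $H=4B\Lambda\bar a$, and let $\tau$ be as in Lemma A.2. We can therefore choose $M$ with $A_\epsilon\le M\le A_\epsilon^{O(1)}$ and

$$M\ge1+d_0G+sm^s+2Gm\log(e\tilde d),\qquad M\ge GsH^s(m^s+m\tau). \tag{9}$$

**Step 2: the invariant.** For layer $l$ we maintain subspaces $V_0\subset\dots\subset V_m$, with $V_0$ the constants, such that

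$$\dim V_u\le M^u,\qquad \operatorname{dist}(g_{l,j},V_u)\le B\delta_u\quad\text{for all }j,u. \tag{10}$$

For $l=1$ and $u\ge1$, let $V_u$ be spanned by the constants and the coordinates of $z_0$.

Given (10), write $w_j=w_{l,j}$. Use (6) to choose $h_j^u\in\mathcal G(V_u)$ within $2Bw_j\delta_u$ of $w_jg_{l,j}$. Setting $\hat h_{l,j}=h_j^m$ extends the trajectory. If $l=L$, the construction ends.

Otherwise, put $\xi_j^u=h_j^u-h_j^0$ and $\Delta_j^u=h_j^u-h_j^{u-1}\in V_u$. By (1),

$$\Lambda\|\xi_j^u\|_\infty\le H/j,\qquad \Lambda\|\Delta_j^u\|_\infty\le H\delta_{u-1}/j.$$

The function $h_j^0$ is constant, so Taylor's theorem gives

$$\sigma_k(h_j^0+\xi)=\sum_{q<s}c_{jkq}\xi^q+r_{jk}(\xi),$$

where $|c_{jkq}|\le\Lambda^q$, $r_{jk}(0)=0$, and $r_{jk}$ is $s\Lambda^sr^{s-1}$-Lipschitz on $[-r,r]$. Define $e_{jkp}=r_{jk}(\xi_j^p)-r_{jk}(\xi_j^{p-1})$. Then

$$\|e_{jkp}\|_\infty\le sH^s\delta_{p-1}j^{-s},$$

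and

$$\sigma_k(\hat h_{l,j})=c_{jk0}+\sum_{q=1}^{s-1}\ \sum_{u_1,\dots,u_q=1}^m c_{jkq}\Delta_j^{u_1}\cdots\Delta_j^{u_q}+\sum_{p=1}^me_{jkp}. \tag{11}$$

**Step 3: the next subspaces.** Each function $g_{l+1,j'}$ is a sum over $k\le G$ of terms $\sum_jv_j\sigma_k(\hat h_{l,j})$ with $\|v\|_2\le1$.

Let $V_0'$ be the constants. If $u\ge1$ and $\phi(u)=0$, set $V_u'=V_{u-1}'$. Whenever $\phi(u)=0$, condition (10) for layer $l+1$ follows from Lemma 4.1(ii).

If $\phi(u)>0$, put $N=M^{\nu(u)}$ and $T_{u,p}=(M\delta_{p-1}/\delta_u)^{1/s}$. Let $V_u'$ be spanned by $V'_{u-1}$ and the following functions.

(a) The features $\sigma_k(\hat h_{l,j})$ with $j\le N$ and $k\le G$.

(b) All products $f_1\cdots f_q$ with $1\le q<s$, $f_b\in V_{u_b}$, $u_b\ge1$ and $\sum_bu_b\le u-1$.

(c) For each $k$ and $p$, the functions $e_{jkp}$ selected by Lemma A.2 with $T=T_{u,p}$. We apply that lemma to the functions $e_{jkp}/(sH^s\delta_{p-1})$ and to the vectors $(v_j\mathbf 1_{j>N})_j$ of the neurons in layer $l+1$.

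We have $N\le M^{u-1}$ and $T_{u,p}\le M^{(1+\phi(u))/s}\le M^{u-1}$. Each tuple $(u_1,\dots,u_q)$ in (b) contributes dimension at most $M^{u-1}$. By (9),

$$\dim V_u'\le M^{u-1}\big(1+G+sm^s+2Gm\log(e\tilde d)\big)\le M^u.$$

To bound the distance, fix $k$ and $v$. The terms with $j\le N$ lie in $V'_u$. Expand the other terms by (11). The constants and the tuples with $\sum_bu_b\le u-1$ also lie in $V_u'$. By Cauchy-Schwarz and (7), each remaining tuple contributes at most

$$H^s\Big(\sum_{j>N}j^{-2}\Big)^{1/2}\prod_b\delta_{u_b-1}\le H^sN^{-1/2}\prod_b\delta_{u_b-1}\le H^s\delta_u/M .$$

There are at most $sm^s$ tuples. By (c), each $p$ contributes at most $\tau sH^s\delta_{p-1}T_{u,p}^{-s}=\tau sH^s\delta_u/M$. Summing over $k$ and using (9),

$$\operatorname{dist}(g_{l+1,j'},V_u')\le GsH^s(m^s+m\tau)\,\delta_u/M\le\delta_u .$$

So (10) holds for layer $l+1$.

**Step 4: counting.** Fix $(V_u)_u$. The functions in (b) are then determined. For each $u$, the functions in (a) are determined by at most $M^{2\beta_{2s+1}}$ points of $\mathcal G(V_m)$.

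For given $k$ and $p$, a function in (c) is determined by the triple

$$(h_j^0,h_j^{p-1},h_j^p)\in\mathcal G(V_0)\times\mathcal G(V_{p-1})\times\mathcal G(V_p).$$

By (5) and (8), the logarithm of the number of such triples is at most $M^{p+O(1)}$. For each $(u,p,k)$ we list at most $2T_{u,p}\log(e\tilde d)$ triples, and

$$T_{u,p}M^p=M^{(1+\phi(u)-\phi(p-1))/s+p}\le M^{u+O(1)}.$$

Thus, over all networks, there are at most $\exp(M^{m+O(1)})$ possibilities for $(V'_u)_u$.

The subspaces for the first layer depend only on the sample. The output $\hat h_L$ consists of $d_L$ points of the last grid. Hence $\log\mathcal N(\epsilon)\le LM^{m+O(1)}$, and (8) gives the claim.

#### Part (ii)

Implied constants now depend only on $a,\Lambda,G,d_0,d_L$. Put

$$t=\lceil c_1+\sqrt{\log(1/\eta_0)}\rceil,\qquad \eta=e^{-t^2},\qquad D=e^{c_1t},\qquad N=\lceil16G\bar a^2D^4\rceil .$$

For layer $l$ we maintain one subspace $V$ with

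$$\dim V\le G(d_0+N+D),\qquad \operatorname{dist}(g_{l,j},V)\le\eta/2\quad\text{for all }j.$$

For $l=1$, take the span of the coordinates of $z_0$. Given $V$, use (6) to extend the trajectory with $\hat h_{l,j}\in\mathcal G(V)$.

Suppose $l<L$, and let $f_{jk}=\sigma_k(\hat h_{l,j})/w_{l,j}$. By Lemma 4.2, there are functions $f'_{jk}$ spanning a space of dimension at most $D$, with $\|f_{jk}-f'_{jk}\|_\infty\le D\eta$.

Among the $f'_{jk}$, select a basis of their span with maximal absolute determinant. This is a barycentric spanner [Awerbuch and Kleinberg, 2008]. By Cramer's rule, every $f'_{jk}$ is a combination of the selected functions with coefficients in $[-1,1]$. So every $f_{jk}$ is within $(D+1)D\eta\le2D^2\eta$ of the span of the $f_{jk}$ with selected indices.

Let $V'$ be spanned by all features of the selected neurons and of the first $N$ neurons. It has the required dimension. For $\|\theta\|_2\le1$, Cauchy-Schwarz and (1) give

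$$\operatorname{dist}(\langle\theta,z_l\rangle,V')\le2D^2\eta\sum_{j>N}\sum_k|\theta_{jk}|\,w_{l,j}\le2D^2\eta\,\bar a\sqrt{G/N}\le\eta/2 .$$

So the invariant holds for layer $l+1$.

The space $V'$ is determined by at most $N+D$ points of $\mathcal G(V)$, and the output by $d_L$ points of the last grid. By (5), $\log\mathcal N(\epsilon)\le Le^{O(t)}\log(e\tilde d)$. ∎

### B.4 Proof of Theorem 4.4

An $\epsilon/(1+\rho)$-cover of the networks gives an $\epsilon$-cover of their losses. Insert Theorem 4.3 into Lemma A.1.

For (i), use $\log(en\tilde dQ/\epsilon)\le\log(en\tilde dQ)\log(e/\epsilon)$ together with

$$\int_0^1\epsilon^{-1/(2s)}\log^{\kappa/2}(e/\epsilon)\,d\epsilon<\infty .$$

For (ii), use $\sqrt{\log(eQ/\epsilon)}\le\sqrt{\log(eQ)}+\sqrt{\log(1/\epsilon)}$ together with

$$\int_0^1e^{c\sqrt{\log(1/\epsilon)}}\,d\epsilon<\infty.$$

Enlarging $\kappa$ and $c$ absorbs these integrals. ∎

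### B.5 Proof of Theorem 5.1

#### Part (i)

Let $f:\{0,1\}^m\to\{\pm1\}$. Its expansion in parities is $f=\sum_{I\subset[m]}\hat f_I\chi_I$, with $\sum_I\hat f_I^2=1$.

Put $t_i=-1+2i/(s+1)$. The degree-$s$ B-spline with these knots has the form $\psi(t)=\sum_{i=0}^{s+1}b_i(t-t_i)_+^s$ and vanishes outside $(-1,1)$. Normalize it so that $\psi(0)=1$. Writing $x_I=\sum_{j\in I}x_j$, we have

$$\chi_I(x)=\sum_{r=0}^m(-1)^r\psi(x_I-r). \tag{12}$$

Let $w=(1-|t_0|)2^{-m}m^{-3}$. All neuron values below lie in $[-1,1]$, where the functions $1$, $t$ and $(t-t_0)_+^s$ are available with weights of norm $O(1)$.

*Layer 1* contains the $m$ neurons $x_j/m$, and $\lceil w^{-2}\rceil$ neurons with zero weights. Its $(2,2,1)$ norm is $O(1)$. By averaging over the zero neurons, the next layer can read the constant $1$ with a row of norm $O(w)$.

*Layer 2* contains the neuron $t_0+w(x_I-r-t_i)$ for each $(I,r,i)$. There are $O(m2^m)$ rows, each of norm $O(wm^{3/2})$. The total norm is $O(1)$.

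*Layer 3* applies $(t-t_0)_+^s$ to these neurons and sums them with coefficients $m^{-1/2}\hat f_I(-1)^rb_i$. This row has norm $O(1)$. By (12), it computes $f/\Theta$, where $\Theta=\sqrt m\,w^{-s}$.

Fix $b\ge2$ and append $J=\lceil\log_b\Theta\rceil=O(m)$ layers of width one, each multiplying by $\Theta^{1/J}\le b$. The output is $f$, and all layer norms are $O(b)$. Each appended layer contributes at most $c'\Theta^{1/J}$ to $\Pi$, where $c'\ge1$ depends only on $\Sigma$. Hence

$$\Pi=O\big(\Theta^{1+\log_bc'}\big),$$

which is $O(2^{(s+\gamma)m})$ when $b$ is large enough.

#### Part (ii)

Let $w=4^{-m}$.

*The points.* The map $p\mapsto5\sin p$ sends each of $I_0=[-\pi/3,\pi/3]$ and $I_1=[2\pi/3,4\pi/3]$ injectively onto a set containing $I_0\cup I_1$. For $\omega\in\{0,1\}^m$, set $p_{m+1}=0$. For $i=m,\dots,1$, choose $p_i\in I_{\omega_i}$ with $5\sin p_i=p_{i+1}$. Let $x_\omega=\arcsin(p_1/5)$. On input $x_\omega$, one neuron of row norm $5$ computes $p_i$ in each layer $i\le m$. In particular, the $2^m$ points are distinct.

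*Interpolation.* Put $\upsilon_i=\sin(w\cos p_i)/w$. It depends only on $\omega_i,\dots,\omega_m$, has sign $(-1)^{\omega_i}$, and satisfies $0.4\le|\upsilon_i|\le1$.

By linear interpolation between its two values, any function $g$ of $\omega_i,\dots,\omega_m$ can be written as $g_0+\upsilon_ig_1$. Here $g_0$ and $g_1$ depend only on $\omega_{i+1},\dots,\omega_m$, with $\|g_0\|_\infty\le\|g\|_\infty$ and $\|g_1\|_\infty\le2.5\|g\|_\infty$. By induction, every sign function has an expansion

$$f=\sum_{I\subset[m]}c_I\prod_{i\in I}\upsilon_i,\qquad\sum_I|c_I|\le4^m .$$

*Products.* After layer $i$ we maintain signals $u_I$, for $I\subset[i-1]$, with $|u_I|\le1$. Each is a combination of that layer's features with coefficient norm at most $1$. A zero neuron in layer 1 supplies $u_\emptyset=\cos0=1$.

For $1\le i\le m$, layer $i+1$ contains the neurons $wu_I$ and $w(u_I\pm\cos p_i)$ for every $I\subset[i-1]$. Their total row norm is at most $5w2^{m-1}<2$. The new signals are

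$$u'_I=w\sin(wu_I),$$

$$u'_{I\cup\{i\}}=\tfrac12\big[\cos(w(u_I-\cos p_i))-\cos(w(u_I+\cos p_i))\big]=w\upsilon_i\sin(wu_I).$$

For $|u|\le1$ we have $\sin(wu)=wu(1-\vartheta)$ with $0\le\vartheta\le w^2/6$. So after layer $m+1$,

$$u_I=w^{2m}(1-\vartheta_I)\prod_{i\in I}\upsilon_i,\qquad0\le\vartheta_I\le mw^2/6 .$$

Layer $m+2$ computes $h=w\sum_Ic_Iu_I$, with row norm at most $1$. Since $4^mmw^2/6\le1/24$, we obtain $w^{2m+1}/2\le fh\le1$.

*Amplification.* Every remaining layer applies the odd map $h\mapsto\frac\pi2\sin h$. This map multiplies points of $[0,1]$ by at least $1.3$, is bounded by $\pi/2$, and sends $[1,\pi/2]$ into itself. So $fh\ge1$ from layer

$$m+2+\big\lceil\log_{1.3}(2\cdot4^{m(2m+1)})\big\rceil\le25m^2\le L$$

onward. All layer norms are at most $7$, and all widths are at most $2^{m+1}$.

#### Proof of (2)

Let $x$ be uniform on the $K=2^m$ points, and let $y$ be an independent uniform sign. Let $S_p$ be the sum of the sample labels at the point $p$. Choose a network that realizes the signs of the $S_p$, breaking ties arbitrarily. It has $R=1/2$ and $\hat R=1/2-\sum_p|S_p|/(2n)$.

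With $r=n/K$, we have $\mathbb ES_p^2=r$ and $\mathbb ES_p^4\le r+3r^2$. Hölder's inequality gives $\mathbb E|S_p|\ge r/\sqrt{1+3r}$. The expected gap is therefore at least $1/(2\sqrt{1+3r})$, which implies (2). ∎

## C Limitations and Future Work

The constants $\kappa$ and $c$ are large and have not been optimized. Our bounds improve on earlier ones when the Lipschitz product is large compared with the norm budget, the basis size and the input and output dimensions. This happens as the depth grows with those quantities fixed and the layer factors $\|\Sigma\|_{\rm Lip}\|W_l\|_\sigma$ bounded away from one from above. For shallow networks or very high-dimensional inputs, the earlier bounds can be smaller.

The spline lower bound uses input dimension of order $\log\Pi$. We have not determined the best exponent for splines at a fixed input dimension.
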